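# Two-time-scale Bernstein regression: the exact stepsize range for asymptotic normality at the standard rate, and Berry–Esseen bounds of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recursive regression estimator of Slaoui and Helali, for independent and identically distributed data and regularly varying parameters. Let $\beta_n$ and $\gamma_n$ be its regression and density stepsizes, with $n\gamma_n\to\infty$, let $f$ be the design density, and let $v_n$ be the inverse effective bandwidth at $x$. Under local regularity and second moment conditions, and the usual conditions on $\beta_n$, we prove that the centered estimator is asymptotically normal at the standard rate $(\beta_nv_n)^{-1/2}$ if and only if $\lim\gamma_nv_n$ is finite at an interior point, or smaller than $f(x)/2$ at an edge. We compute the limiting variance, exhibit a bias term missing from the earlier analysis, and remove it by one more recursion. Under bounded conditional third moments and stronger conditions on the stepsizes, we prove a Berry–Esseen bound of order $(\beta_nv_n)^{1/2}$, uniformly up to the edges. This order cannot be improved in general.

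**Keywords:** Two-time-scale stochastic approximation, Bernstein polynomials, regression estimation, Stein's method

**MSC 2010:** 62G08, 62L20, 60F05

## 1 Introduction

Kernel estimators of a regression function must be recomputed from the whole sample whenever the bandwidth changes, and they need special care near the edges of a bounded design. Stochastic approximation addresses the first difficulty, see Révész [17] and Mokkadem, Pelletier and Slaoui [14]. Bernstein polynomials address the second, see Tenbusch [24]. The two ideas were combined by Slaoui and Jmaei [23] and, using two time scales as in [21], by Slaoui and Helali [22].

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed, where $X$ has a density $f$ on $[0,1]$. Put $r(t)=\mathbb E[Y\mid X=t]$, $\sigma^2(t)=\mathrm{Var}[Y\mid X=t]$ and
$$K_m(x,t)=m\sum_{j=0}^{m-1}\mathbb 1_{\{\frac jm<t\le\frac{j+1}m\}}\binom{m-1}{j}x^j(1-x)^{m-1-j},\qquad Z_n=K_{\lceil m_n\rceil}(x,X_n).$$
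Starting from constants $f_0>0$ and $r_0$, the algorithm of [22] is
$$\begin{cases}f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nZ_n,\\[2pt] r_n(x)=(1-\beta_n)r_{n-1}(x)+\beta_nY_nZ_n/f_{n-1}(x).\end{cases}\tag{1.1}$$
The main theorem of [22] gives a normal limit for $r_n(x)$ when the smoothing bias does not dominate, and a limit in probability when it does. It concerns a fixed $x$, and assumes $\beta_n/\gamma_n\to0$ and moments of all orders.

Our purpose is to determine exactly when normality holds at this rate, and how accurate the normal approximation is. The variance of $Z_n$ has an order $v_n$, which is $m_n^{1/2}$ inside the interval and $m_n$ at the edges. The decisive parameter is $\lambda=\lim\gamma_nv_n$. Under the assumptions of Section 2 we prove the following.

1. The centered estimator is asymptotically normal at the rate $(\beta_nv_n)^{-1/2}$ if and only if $\lambda<\infty$ for $x\in(0,1)$, or $\lambda<f(x)/2$ for $x\in\{0,1\}$. The time scales need not be separated, and $f_n(x)$ need not be consistent.
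2. The particular limit law stated in [22] holds on a smaller set of stepsizes, which we characterize. A corrected estimator has this law whenever $\lambda=0$.
3. With bounded conditional third moments and the stepsize conditions of Theorem 2, the Kolmogorov distance to the normal law is $O((\beta_nv_n)^{1/2})$ uniformly in $x$. An example gives a matching lower bound.

Central limit theorems for two-time-scale algorithms are due to Konda and Tsitsiklis [9] and Mokkadem and Pelletier [13]. Rates of normal approximation are given in [3, 10] for linear algorithms, and in [4] for one time scale. The effect of nonlinearity on the bias and the mean squared error is studied in [11, 18]. These works concern noise of bounded variance. They do not cover (1.1), where the variance diverges and the update is singular at $f_{n-1}=0$. For (1.1), we know of no earlier necessary and sufficient condition and no earlier Berry–Esseen bound.

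Our normal approximation uses the form of Stein's method due to Chatterjee [5] and Shao and Zhang [19, 20], with second differences handled in the spirit of [12]. It is combined with bounds on the negative moments of $f_n(x)$, which are the source of the threshold $f(x)/2$.

Section 2 lists the assumptions and notations, and Section 3 the results. Section 4 gives examples and Section 5 some remarks. All proofs are in Section 6.

## 2 Assumptions and notations

We use the regularly varying sequences of Galambos and Seneta [7].

**Definition 1.** A positive sequence $(u_n)$ belongs to $\mathcal{GS}(u)$ if $n(1-u_{n-1}/u_n)\to u$.

Set
$$v_n=\frac{m_n}{\sqrt{1+4\pi m_nx(1-x)}},\qquad \delta_n=\beta_nv_n,\qquad \varepsilon_n=\gamma_nv_n .$$
Our assumptions are the following. The last two refer to a fixed $x\in[0,1]$, and neighborhoods are relative to $[0,1]$.

**(A1)**
- (i) $m_n\ge1$ and $(m_n)\in\mathcal{GS}(a)$ with $a\in(0,1)$.
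- (ii) $0<\beta_n\le1$, $(\beta_n)\in\mathcal{GS}(-\beta)$ with $\beta\in(0,1]$, and $\xi=\lim(n\beta_n)^{-1}$ exists and is finite.
- (iii) $0<\gamma_n<1$, $(\gamma_n)\in\mathcal{GS}(-\alpha)$ with $\alpha\in(0,1]$, and $n\gamma_n\to\infty$.

**(A2)**
- (i) $f$, $r$ and $\sigma^2$ are continuous at $x$, and $f(x)\sigma^2(x)>0$.
- (ii) $\mathbb EY^2<\infty$ and, for some neighborhood $\mathcal O$ of $x$, $\sup_{t\in\mathcal O}\mathbb E[Y^2\mathbb 1_{\{|Y|>M\}}\mid X=t]\to0$ as $M\to\infty$.

**(A3)**
- (i) The limits $\lambda=\lim\varepsilon_n$ and $\rho=\lim\beta_n/\gamma_n$ exist in $[0,\infty]$.
- (ii) $\delta_n\to0$ and $\nu\xi<1$, where $\nu=(\beta-a_x)/2$, with $a_x=a/2$ for $x\in(0,1)$ and $a_x=a$ for $x\in\{0,1\}$.

**Discussion of the assumptions:**

(i) We have $(v_n)\in\mathcal{GS}(a_x)$ and $(\sqrt{\delta_n})\in\mathcal{GS}(-\nu)$. Assumption (A3)(ii) says that the effective sample size $1/\delta_n$ diverges and that $r_0$ is forgotten fast enough. The condition $n\gamma_n\to\infty$ follows from the assumptions of [22].

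(ii) We drop the condition $\beta>3a$ of [22]. It excludes the optimal orders $a=2/5$ and $a=1/3$. It also forces $\beta_n^{-1}m_n^{-3}\to\infty$, so that the Gaussian case of [22, Theorem 1] never occurs under it.

We shall use the notations
$$\mathrm{Bias}(x)=\frac{1-2x}2r'(x)+\frac{x(1-x)}2\Big(r''(x)+\frac{2r'(x)f'(x)}{f(x)}\Big),\qquad \mathcal V_0(x)=\frac{\sigma^2(x)}{2(1-\nu\xi)f(x)},$$
$$\lambda^*(x)=\infty\ \text{ if }x\in(0,1),\qquad \lambda^*(x)=f(x)/2\ \text{ if }x\in\{0,1\}.$$
Let $Z_\infty=\sqrt2\,e^{-N^2/2}$ with $N\sim\mathcal N(0,1)$ if $x\in(0,1)$, and $Z_\infty=1$ if $x\in\{0,1\}$. Define
$$G(y)=\mathbb E\Big[\frac{1-e^{-yZ_\infty}}{yZ_\infty}\Big],\qquad L(t)=\exp\Big(-f(x)\int_0^tG(\lambda y)\,dy\Big),$$
with $G(0)=1$ and $G(\infty)=0$. Let $S$ and $S_s$, $s>0$, have Laplace transforms $L(t)$ and $L(t)/L(te^{-s})$. These laws exist by Lemma 3, and $S$ is the limit in law of $f_n(x)$.

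We have $S=f(x)$ if $\lambda=0$ and $S=0$ if $\lambda=\infty$. Otherwise $S$ is nondegenerate with mean $f(x)$, and at an edge $S/\lambda$ has a generalized Dickman law [15]. With $S$, $S_s$ and $Z_\infty$ independent, put
$$R(s)=\mathbb E\Big[\frac1{S\,\{e^{-s}(S+\lambda Z_\infty)+S_s\}}\Big]-(\mathbb ES^{-1})^2\qquad(0<\lambda<\lambda^*(x)).$$
Finally, $\Phi$ is the standard normal distribution function and
$$d_K(F)=\sup_{t}\big|\mathbb P\big(F-\mathbb EF\le t\sqrt{\mathrm{Var}F}\big)-\Phi(t)\big|.$$

## 3 Main results

We begin with the first two moments of the estimator.

**Proposition 1** (Bias of $r_n$). *Let (A1), (A2) and (A3)(i) hold, with $\lambda<\lambda^*(x)$.*

(i) *We have $\mathbb Er_n(x)\to r(x)f(x)\mathbb ES^{-1}$, and $f(x)\mathbb ES^{-1}>1$ if $\lambda>0$.*

(ii) *Let $\lambda=0$ and let $f,r$ be $C^2$ near $x$. Let $(t_n)\in\mathcal{GS}(-\tau)$ with $\tau\xi<1$. If $(m_nt_n)^{-1}\to c_1$ and $r(x)\varepsilon_n/t_n\to c_2$, both finite, then*
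$$\frac{\mathbb Er_n(x)-r(x)}{t_n}\to\frac1{1-\tau\xi}\Big(c_1\mathrm{Bias}(x)+\frac{c_2}{2f(x)}\Big).$$
*If moreover $\delta_n=o(t_n^2)$, then $(r_n(x)-r(x))/t_n$ converges in $L^2$ to the same limit.*

**Proposition 2** (Variance of $r_n$). *Let (A1)–(A3) hold, with $\lambda<\lambda^*(x)$. Then $\mathrm{Var}[r_n(x)]/\delta_n\to\mathcal V(x)$, where*
$$2(1-\nu\xi)\mathcal V(x)=\begin{cases}\dfrac1{f(x)}\Big(\sigma^2(x)+\dfrac{\rho}{1+\rho}r^2(x)\Big)&\text{if }\lambda=0,\\[10pt] f(x)\big(\sigma^2(x)+r^2(x)\big)\mathbb ES^{-2}+\dfrac{2r^2(x)f^2(x)}\lambda\displaystyle\int_0^\infty R(s)\,ds&\text{if }\lambda>0,\end{cases}$$
*and $\rho/(1+\rho)=1$ for $\rho=\infty$. If $\lambda>0$, then $\mathcal V_0(x)<\mathcal V(x)<\infty$.*

The next theorem covers every value of $\lambda$ and $\rho$.

**Theorem 1** (Asymptotic normality of $r_n$). *Let (A1)–(A3) hold.*

(i) *If $\lambda<\lambda^*(x)$, then*
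$$\delta_n^{-1/2}\big(r_n(x)-\mathbb Er_n(x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal V(x)).$$

(ii) *If $\lambda\ge\lambda^*(x)$, then for every $M>0$,*
$$\sup_{b\in\mathbb R}\mathbb P\big(|r_n(x)-b|\le M\delta_n^{1/2}\big)\to0 .$$
*Thus no deterministic centering gives a limit law at this rate, even along a subsequence.*

Up to misprints in the normalization and in $\Delta_2$, the Gaussian conclusion of [22, Theorem 1] is
$$\delta_n^{-1/2}\big(r_n(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(\frac{c_1\mathrm{Bias}(x)}{1-\nu\xi},\mathcal V_0(x)\Big),\qquad c_1=\lim\frac1{m_n\sqrt{\delta_n}}.\tag{3.1}$$

**Corollary 1.** *Let (A1)–(A3) hold and let $f,r$ be $C^2$ near $x$. Suppose that $c_1$ exists and is finite, and that $\gamma_n^2v_n/\beta_n$ has a limit in $[0,\infty]$.*

(i) *If $r(x)\ne0$, then (3.1) holds if and only if $\beta_n/\gamma_n\to0$ and $\gamma_n^2v_n/\beta_n\to0$. If $r(x)=0$, it holds if and only if $\lambda=0$.*

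(ii) *Let $s_0=1$ and $s_n=(1-\beta_n)s_{n-1}+\beta_nZ_n/f_{n-1}(x)$. If $\lambda=0$, then the estimator $r_n(x)/s_n$ (set to $0$ if $s_n=0$) satisfies (3.1), whatever $r(x)$ and $\rho$.*

Our second theorem is quantitative and uniform in $x$. It needs no continuity assumption.

**Theorem 2** (Berry–Esseen bound for $r_n$). *Let (A1) hold with $(\beta-a/2)\xi<1$, and let $\sup_t\mathbb E[|Y|^3\mid X=t]<\infty$. Let $J\subset[0,1]$ be compact, with $f$, $1/f$ and $1/\sigma^2$ bounded on a neighborhood $\mathcal O$ of $J$. Assume either*

- (a) *$\gamma_nm_n\to0$, or*
- (b) *$J\subset(0,1)$ and $\gamma_nm_n^{1/2}=O(1)$.*

*Then there are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $x\in J$,*
$$c\,\delta_n(x)\le\mathrm{Var}[r_n(x)]\le C\delta_n(x),\qquad d_K(r_n(x))\le C\sqrt{\delta_n(x)} .$$
*If in addition $Y+1$ is standard exponential and independent of $X$, then $d_K(r_n(x))\ge c\sqrt{\delta_n(x)}$ whenever $\delta_n(x)\le c$.*

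Case (a) allows $J=[0,1]$, and so covers points approaching an edge at any speed. Case (b) covers the whole range of $\gamma_n$ that Theorem 1(i) allows in the interior.

## 4 Examples

Take $\beta_n=1/n$ and $\gamma_n=\gamma(n+1)^{-\alpha}$, with $0<\alpha<1$ and $0<\gamma\le1$. Assume (A2), with $f,r$ of class $C^2$ and $r(x)\neq0$. For the optimal orders of $m_n$, Section 3 gives Table 1.

| Interior, $m_n=n^{2/5}$ | Edge, $m_n=n^{1/3}$ | Behavior of $r_n(x)$ |
|---|---|---|
| $\alpha>3/5$ | $\alpha>2/3$ | (3.1) holds |
| $\alpha=3/5$ | $\alpha=2/3$ | normal limit with a shifted mean |
| $1/5<\alpha<3/5$ | $1/3<\alpha<2/3$ | normal fluctuations, dominated by a bias of order $\varepsilon_n$ |
| $\alpha=1/5$ | $\alpha=1/3$, $\gamma<f(x)/2$ | inconsistent, with normal fluctuations about its mean |
| $\alpha<1/5$ | $\alpha=1/3$, $\gamma\ge f(x)/2$; or $\alpha<1/3$ | no limit law at the rate $\delta_n^{-1/2}$ |

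**Table 1:** The regimes of the estimator (1.1).

Under the moment and design conditions of Theorem 2, $d_K(r_n(x))$ is $O(n^{-2/5})$ in the first column for $\alpha\ge1/5$, and $O(n^{-1/3})$ in the second for $\alpha>1/3$.

Next, take $x\in(0,1)$, $\beta_n=1/n$, $m_n=n^{1/4}$ and $\alpha=3/10$. These sequences satisfy the assumptions printed in [22]. By Proposition 1 with $t_n=\varepsilon_n$, the error $r_n(x)-r(x)$ has exact order $n^{-7/40}$, so $m_n|r_n(x)-r(x)|\to\infty$ in probability. Hence part (ii) of [22, Theorem 1] needs a further condition. Proposition 1 with $t_n=1/m_n$ shows that $m_n\varepsilon_n\to0$ suffices.

## 5 Concluding remarks

For (1.1), separation of the time scales is neither necessary nor sufficient for asymptotic normality at the standard rate. A large $\gamma_n$ creates a bias, then inconsistency, and finally destroys the rate. When $\gamma_nv_n\to0$, division by $s_n$ removes the effect of $\gamma_n$ from the limit law at the cost of storing one more number.

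We have not identified the limit laws under other normalizations when $\lambda\ge\lambda^*(x)$. Nor have we determined the exact Berry–Esseen order at an edge when $0<\lambda<f(x)/2$.

## 6 Auxiliary results and mathematical developments

We omit the argument $x$, so $f$, $r$ and $\sigma^2$ denote values at $x$. The positive constants $c,C$ may change from line to line. Under (A2) we shrink $\mathcal O$ so that $f$, $1/f$ and $1/\sigma^2$ are bounded on it. Put
$$Q_{j,k}=\prod_{i=j+1}^k(1-\gamma_i),\qquad q_{k,j}=\gamma_jQ_{j,k},\qquad w_k=w_{n,k}=\beta_k\prod_{i=k+1}^n(1-\beta_i).$$
Then $\sum_jq_{k,j}\le1$, $\sum_kw_k\le1$, and
$$f_k=Q_{0,k}f_0+\sum_{j=1}^kq_{k,j}Z_j,\qquad r_n=r_0\prod_{i=1}^n(1-\beta_i)+\sum_{k=1}^n\frac{w_kY_kZ_k}{f_{k-1}}.$$
For a set $I$ of at most three indices, $f_k^I$ denotes $f_k$ with $Z_l$ replaced by $0$ for $l\in I$.

Since $n\gamma_n\to\infty$, we have $(k/j)^pQ_{j,k}^\kappa\le C$ for $j\le k$ and any fixed $p,\kappa>0$. A power of $Q_{j,k}$ therefore absorbs any ratio of regularly varying terms. Telescoping and the definition of $v_k$ give, uniformly in $x$,
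$$\sum_{k\ge j}\gamma_jQ_{j,k}^\kappa\le C,\qquad\sum_{j\le k}\gamma_jQ_{j,k}^\kappa\le C,\qquad \frac{v_j}{v_k}\le C\sqrt{\frac{m_j}{m_k}}\le C\quad(j\le k).\tag{6.1}$$
Also $w_k\ge c\beta_n$ for $n-c/\beta_n\le k\le n$. Thus, for large $n$ and uniformly in $x$,
$$\sum_{k>n/2}w_k^2v_k\ge c\,\delta_n.\tag{6.2}$$

We need five lemmas. The first is a recursive form of the lemma of [14] quoted as [22, Lemma 1].

**Lemma 1.** *Let $\tau_n>0$, $\tau_n\to0$ and $\sum\tau_n=\infty$. Let $t_n>0$ satisfy $t_{n-1}/t_n=1+(b+o(1))\tau_n$ with $b<1$. If $x_n=(1-\tau_n)x_{n-1}+\tau_nt_n(u+o(1))$, then $x_n/t_n\to u/(1-b)$.*

Indeed, $y_n=x_n/t_n-u/(1-b)$ satisfies $y_n=(1-(1-b+o(1))\tau_n)y_{n-1}+o(\tau_n)$, and hence tends to $0$. Taking $1-\tau_n=(1-\beta_n)^2$, we get, when $\nu\xi<1$,
$$u_k\to u\quad\Longrightarrow\quad\frac1{\delta_n}\sum_{k}w_k^2v_ku_k\to\frac u{2(1-\nu\xi)}.\tag{6.3}$$

Lemmas 2–5 hold under (A1) and (A2). Lemma 2(i), Lemma 3(i) and Lemma 5 also hold in the setting of Theorem 2, uniformly in $x\in J$.

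**Lemma 2.**

(i) *We have $Z_k\le Cv_k$, $\mathbb EZ_k\le C$ and $Z_k\mathbb 1_{\{X_k\notin\mathcal O\}}\le Ce^{-cm_k}$. There are $A,d>0$ such that, for large $k$,*
$$\mathbb P(Z_k\ge dv_k)\ge A/v_k.\tag{6.4}$$
*On compact subsets of $(0,1)$, $A$ may be taken arbitrarily large. At an edge, under (A2), any $A<f$ is allowed.*

(ii) *If $\phi_k$ are uniformly bounded and $\phi_k(z_k)\to\phi(z)$ whenever $z_k\to z$, then $\mathbb E[Y_k^iZ_k\phi_k(Z_k/v_k)]\to f\,\mathbb E[Y^i\mid X=x]\,\mathbb E\phi(Z_\infty)$ for $i=0,1,2$. In particular, $\mathbb E[Y_k^iZ_k^2]/v_k\to f\,\mathbb E[Y^i\mid X=x]$.*

(iii) *If $\phi$ is integrable and $C^2$ near $x$, then*
$$\int K_m(x,t)\phi(t)\,dt=\phi(x)+\frac{(1-2x)\phi'(x)+x(1-x)\phi''(x)+o(1)}{2m}.$$

**Lemma 3.**

(i) *If (6.4) holds, $p>0$ and $p\limsup\varepsilon_k<A$, then $\sup_{k,I}\mathbb E(f_k^I)^{-p}<\infty$.*

(ii) *If $(\varepsilon_k)$ is bounded, then $\mathrm{Var}f_k\sim f\varepsilon_k/2$ and $\|f_k-\mathbb Ef_k\|_4\le C\sqrt{\varepsilon_k}$.*

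(iii) *If $\varepsilon_k\to\lambda\in[0,\infty]$, then $f_l\to S$ in law. Moreover, $\sum_{k<j\le l}q_{l,j}Z_j\to S_s$ in law when $l\to\infty$ and $(l-k)\gamma_l\to s$.*

If $\lambda<\lambda^*$, part (i) applies with some $p>2$. If $\lambda=0$, it applies with every $p$.

**Lemma 4.** *Let $\varepsilon_k\to\lambda<\lambda^*$ and $|h(s)-h(s')|\le|1/s-1/s'|+C|s-s'|$ for $s,s'>0$. Put $\theta_k^2=\mathrm{Var}[h(f_k)]/\varepsilon_k$ and $\theta_0=0$. Then $\theta_k\le C$ and, for all real $p_k$,*
$$\mathrm{Var}\Big[\sum_kp_kh(f_{k-1})\Big]\le C\Big(\sum_kp_k^2v_k\theta_{k-1}^2\Big)^{1/2}\Big(\sum_kp_k^2v_k\Big)^{1/2}.$$

If $V_k$ is a function of $(X_k,Y_k)$, separating the martingale part gives
$$\mathrm{Var}\Big[\sum_kV_kh(f_{k-1})\Big]\le2\sum_k\mathbb EV_k^2\;\mathbb Eh(f_{k-1})^2+2\,\mathrm{Var}\Big[\sum_k(\mathbb EV_k)h(f_{k-1})\Big].\tag{6.5}$$
In particular, for $\lambda<\lambda^*$,
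$$\mathrm{Var}\Big[\sum_k\frac{p_kY_kZ_k}{f_{k-1}}\Big]\le C\sum_kp_k^2v_k.\tag{6.6}$$

**Lemma 5.** *Let $(\varepsilon_k)$ be bounded. Let $\delta>0$ and $p_1,\dots,p_n\ge0$ satisfy $\sum p_k\le1$ and $p_kv_k\le C\delta$. Let the pairs $\omega_k=(X_k,y_k)$ be independent, with $|y_k|\le C$. Let $g\in C^2(0,\infty)$ satisfy $|g|+|g'|+|g''|\le H$, where $H$ is nonincreasing and $\sup_{k,I}\mathbb EH(f_k^I)^4\le C$. Then $F=\sum_kp_ky_kZ_kg(f_{k-1})$ satisfies*
$$\mathrm{Var}F\le C\delta,\qquad d_K(F)\le C\delta^{3/2}/\mathrm{Var}F .$$

### 6.1 Proof of Lemma 2

The function $K_m(x,\cdot)$ is the density of $T=(B+U)/m$, where $B\sim\mathrm{Bin}(m-1,x)$ and $U$ is uniform on $(0,1)$ and independent of $B$. Thus
$$\mathbb E(T-x)=\frac{1-2x}{2m},\qquad\mathbb E(T-x)^2=\frac{x(1-x)}m+O(m^{-2}).$$
The classical bound $\max_j\mathbb P(B=j)\le C(1+\mathrm{Var}B)^{-1/2}$ and Hoeffding's inequality give the first three bounds in (i). Taylor's formula then gives (iii), which is well known.

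For $m=\lceil m_k\rceil$ we have $\mathbb E(T-x)^2\le C/v_k^2$. So an interval of length $C/v_k$ around $x$ carries mass at least $3/4$. For small $d$, the part of it where $K_m\ge dv_k$ carries mass at least $1/2$, and therefore has length at least $c/v_k$. This proves (6.4).

By the local limit theorem,
$$v_k^{-1}K_m(x,x+u/v_k)\to\mathcal K(u)=\sqrt2\,e^{-2\pi u^2},$$
uniformly for $u$ bounded and $x$ in a compact subset of $(0,1)$. At an edge, the limit $\mathcal K$ is almost everywhere the indicator of a unit interval. Taking $d$ small gives the claims on $A$.

Since $\mathcal K$ is a probability density, the convergence also holds in $L^1(du)$ by Scheffé's lemma. The image of $\mathcal K(u)\,du$ under $\mathcal K$ is the law of $Z_\infty$, and $\mathbb EZ_\infty=1$. The change of variable $t=x+u/v_k$ on $\mathcal O$ now gives (ii), the complement of $\mathcal O$ being negligible. □

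### 6.2 Proof of Lemma 3

(i) Choose $\bar\varepsilon>\limsup\varepsilon_k$ with $p\bar\varepsilon<A$. Write $s=f_{k-1}$. Since $f_k\ge(1-\gamma_k)(s+\gamma_kZ_k)$, (6.4) gives
$$\mathbb E[f_k^{-p}\mid f_{k-1}]\le(1-\gamma_k)^{-p}s^{-p}\Big[1-A\gamma_k\frac{1-(1+d\varepsilon_k/s)^{-p}}{\varepsilon_k}\Big].$$
By concavity, the fraction is nonincreasing in $\varepsilon_k$. Its value at $\bar\varepsilon$ tends to $1/\bar\varepsilon>p/A$ as $s\to0$. So there is $s_*>0$ such that, for large $k$ and $s\le s_*$, the right-hand side is at most $(1-c\gamma_k)s^{-p}$. For $s>s_*$ it is at most $(1-c\gamma_k)s^{-p}+C\gamma_k$. Hence
$$\mathbb Ef_k^{-p}\le(1-c\gamma_k)\mathbb Ef_{k-1}^{-p}+C\gamma_k,$$
which gives boundedness. The first steps are covered by $f_k\ge Q_{0,k}f_0>0$. For $f_k^I$, each deleted step multiplies the bound by at most $\sup_k(1-\gamma_k)^{-p}$.

(ii) Lemmas 1 and 2 give $\sum_jq_{k,j}^2v_j\sim\varepsilon_k/2$ and the variance. The fourth central moment is at most $C\varepsilon_k^2+C\sum_jq_{k,j}^4v_j^3\le C(\varepsilon_k^2+\varepsilon_k^3)$.

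(iii) By Lemma 2(ii), $v_jy^{-1}\mathbb E[1-e^{-yZ_j/v_j}]\to fG(y)$. The convergence is uniform in $y>0$, because these functions are nonnegative and nonincreasing and $G$ is continuous on $[0,\infty]$. Since $\max_jq_{l,j}\to0$ and $Q_{0,l}\to0$,
$$-\log\mathbb Ee^{-tf_l}=tf\sum_{j\le l}q_{l,j}G(tq_{l,j}v_j)+o(1).$$
Uniformly on $(l-j)\gamma_l\le M$, we have $j/l\to1$ and $q_{l,j}\sim\gamma_le^{-(l-j)\gamma_l}$. The other indices have total weight at most $e^{-M}+o(1)$. By Riemann sums, the limit is
$$tf\int_0^\infty e^{-u}G(t\lambda e^{-u})\,du=-\log L(t).$$
For the partial sum, the integral runs over $(0,s)$. The continuity theorem for Laplace transforms concludes. □

### 6.3 Proof of Lemma 4

We use a coupling in the manner of Wu [25]. For $k\le l$, let $f_l'$ be $f_l$ with $Z_1,\dots,Z_k$ replaced by independent copies. Then $f_l-f_l'=Q_{k,l}(f_k-f_k')$. We claim that, for some $\kappa\in(0,1]$,
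$$\|h(f_l)-h(f_l')\|_2\le C\sqrt{\varepsilon_k}\,Q_{k,l}^\kappa .$$
This follows from Lemma 3, Hölder's inequality and
$$|1/s-1/s'|\le|s-s'|^\kappa(s\wedge s')^{-1-\kappa}.\tag{6.7}$$
If $\lambda=0$, take $\kappa=1$. If $\lambda>0$, take $\kappa$ small, and use $\varepsilon_k\ge c$ and the negative moment of order $p>2$.

The case $l=k$ gives $\theta_k\le C$. Since $f_l'$ is independent of $f_k$, the claim also gives
$$|\mathrm{Cov}(h(f_k),h(f_l))|\le C\theta_kv_k\gamma_kQ_{k,l}^\kappa\le C\theta_k\sqrt{v_kv_l}\,\gamma_kQ_{k,l}^\kappa .$$
Multiply by $|p_{k+1}p_{l+1}|$ and sum over $k\le l$. The Cauchy–Schwarz inequality with weights $\gamma_kQ_{k,l}^\kappa$, together with (6.1), gives the result. □

### 6.4 Proof of Lemma 5

Let $\omega_j'$ be an independent copy of $\omega_j$, and call $(\omega_j,\omega_j')$ the $j$th coordinate. Let $\Delta_j$ be $F$ minus its value with $\omega_j'$ in place of $\omega_j$. Let $\bar\Delta_j$ be the integral of $\Delta_j$ over the coordinates of index greater than $j$. Put
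$$T=\sum_j\Delta_j\bar\Delta_j,\qquad T^*=\sum_j\Delta_j|\bar\Delta_j|.$$

#### 6.4.1 The Stein bound

This step follows Shao and Zhang [19, 20], and we include it for completeness. Let $\varsigma^2=\mathrm{Var}F>0$, $W=(F-\mathbb EF)/\varsigma$ and $W_j=W-\Delta_j/\varsigma$.

Exchanging $\omega_j$ and $\omega'_j$ exchanges $W$ and $W_j$, and changes the signs of $\Delta_j$ and $\bar\Delta_j$. Moreover, the variables $\mathbb E[\bar\Delta_j\mid\omega_1,\dots,\omega_n]$ are the martingale differences of $F$. Therefore $\mathbb ET^*=0$ and, for Lipschitz $\varphi$,
$$\mathbb E[W\varphi(W)]=\frac1{2\varsigma}\sum_j\mathbb E\big[\bar\Delta_j(\varphi(W)-\varphi(W_j))\big].$$
Taking $\varphi(w)=w$ gives $\mathbb ET=2\varsigma^2$.

Now let $\varphi$ be the bounded solution of $\varphi'(w)-w\varphi(w)=\mathbb 1_{\{w\le t\}}-\Phi(t)$. By [6, Lemma 2.3], $|\varphi'|\le1$, and $w\varphi(w)$ is increasing and bounded by $1$ in absolute value. With $\chi(w)=w\varphi(w)+\mathbb 1_{\{w>t\}}$, it follows that
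$$|\varphi(w)-\varphi(w')-(w-w')\varphi'(w)|\le(w-w')(\chi(w)-\chi(w')).$$
Using the exchange once more, we get
$$|\mathbb P(W\le t)-\Phi(t)|\le\mathbb E\Big|1-\frac T{2\varsigma^2}\Big|+\frac{\mathbb E[\chi(W)T^*]}{\varsigma^2}\le\frac{\sqrt{\mathrm{Var}T}+2\sqrt{\mathrm{Var}T^*}}{\varsigma^2}.\tag{6.8}$$

#### 6.4.2 First and second differences

Let $\nabla_i$ denote the change caused by replacing the $i$th coordinate by an independent copy. Let $\zeta_i$ be the sum of the four values of $Z_i/v_i$ attached to this coordinate and its copy. The $\zeta_i$ are independent, with $\zeta_i\le C$ and $\mathbb E\zeta_i\le C/v_i$.

For $i<j<k$, put
$$u_{jj}=\frac{p_jv_j}\delta,\qquad u_{jk}=\frac{p_kq_{k-1,j}v_j}\delta,\qquad\pi_j=\sum_{k\ge j}u_{jk},\qquad e_{ij}=e_{ji}=v_iq_{j-1,i}.$$
The hypotheses and (6.1) give
$$\pi_j\le C,\quad u_{jk}v_k\le C\pi_k\ \ (k>j),\quad\sum_j\frac{\pi_j}{v_j}\le\frac2\delta,\quad e_{ij}\le C,\quad\sum_{j\ne i}\frac{e_{ij}}{v_j}\le C.\tag{6.9}$$
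For $j\in I$, define
$$M_j^I=u_{jj}H(f^I_{j-1})+\sum_{k>j,\,k\notin I}u_{jk}Z_kH(f_{k-1}^I)+\sum_{k>j,\,k\in I}u_{jk}v_kH(f_{k-1}^I).$$
This variable does not depend on the coordinates in $I$. Whatever the values of those coordinates, $f_k\ge f_k^I$. So the mean value theorem gives
$$|\Delta_j|\le C\delta\zeta_jM_j^I,\qquad|\nabla_i\Delta_j|+|\nabla_j\Delta_i|\le C\delta e_{ij}\zeta_i\zeta_jM_j^I\quad(i<j,\ i\in I).\tag{6.10}$$
For the second bound, the terms $k<j$ of $F$ cancel and the term $k=j$ is bounded through $g'$. The terms $k>j$ are bounded through $g''$, using $q_{k-1,i}\le q_{j-1,i}$. The first bound remains true after any coordinate in $I$ is resampled.

The bounds (6.10) also hold for $\bar\Delta_j$ and for $\nabla_i\bar\Delta_j$ with $i<j$, provided $M_j^I$ is integrated over the coordinates beyond $j$. For $i>j$ we have $\nabla_i\bar\Delta_j=0$.

For nonnegative adapted $V_k$ and $p\ge1$, the Burkholder–Rosenthal inequality [2] states that
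$$\mathbb E\Big(\sum V_k\Big)^p\le C_p\Big\{\mathbb E\Big(\sum\mathbb E[V_k\mid\mathcal F_{k-1}]\Big)^p+\sum\mathbb EV_k^p\Big\}.$$
Suppose that $u_k\ge0$, $u_kv_k\le C$ and $\sum u_k\le C$, and that $H_k\ge0$ is predictable with $\mathbb EH_k^p\le C$. Then
$$\mathbb E\Big(\sum_ku_kZ_kH_k\Big)^p\le C\Big(\sum_ku_k\Big)^p+C\sum_ku_k^pv_k^{p-1}\le C\sum_ku_k.\tag{6.11}$$
With (6.9), this yields
$$\mathbb E(M_j^I)^p\le C\sum_{l\in I}\pi_l\qquad(p=2,4).\tag{6.12}$$

#### 6.4.3 The variances

The Efron–Stein inequality [1, Theorem 3.1], with (6.10) and (6.12) for $I=\{j\}$, gives
$$\mathrm{Var}F\le\tfrac12\sum_j\mathbb E\Delta_j^2\le C\delta^2\sum_j\frac{\pi_j}{v_j}\le C\delta.$$

Let $T_j$ be the $j$th summand of $T$ or of $T^*$, and let $i,j,l$ be distinct. Apply the product rule for $\nabla_i$, then (6.10), (6.12) and Hölder's inequality, with $I=\{i\}$, $\{i,j\}$ and $\{i,j,l\}$ in turn. The factors $M^I$ are independent of the $\zeta$'s indexed by $I$, so
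$$\mathbb E(\nabla_iT_i)^2\le C\delta^4\frac{\pi_i}{v_i},\qquad\mathbb E(\nabla_iT_j)^2\le C\delta^4e_{ij}^2\frac{\pi_i+\pi_j}{v_iv_j},$$
$$\mathbb E|\nabla_iT_j\,\nabla_iT_l|\le C\delta^4e_{ij}e_{il}\frac{\pi_i+\pi_j+\pi_l}{v_iv_jv_l}.$$
Sum over all indices, leaving to the end the index that carries $\pi$. By (6.9) and the symmetry of $e_{ij}$, each total is at most $C\delta^3$. The Efron–Stein inequality gives $\mathrm{Var}T+\mathrm{Var}T^*\le C\delta^3$, and (6.8) concludes. □

### 6.5 Proof of Proposition 1

Let $\mu_k=\mathbb E[Y_kZ_k]$, so that $\mu_k\to rf$. We have
$$\mathbb Er_n=(1-\beta_n)\mathbb Er_{n-1}+\beta_n\mu_n\mathbb Ef_{n-1}^{-1}.$$
By Lemma 3, $\mathbb Ef_n^{-1}\to\mathbb ES^{-1}$. Part (i) follows from Lemma 1 and the strict Jensen inequality.

For (ii), Lemmas 1 and 2(iii) give $\mu_n/\mathbb Ef_{n-1}=r+(\mathrm{Bias}(x)+o(1))/m_n$. Since $1/f_n\to1/f$ in every $L^p$, Lemma 3(ii) gives
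$$\mathbb Ef_n\;\mathbb Ef_n^{-1}=1+\mathbb E\Big[\frac{(f_n-\mathbb Ef_n)^2}{f_n\,\mathbb Ef_n}\Big]=1+\frac{\varepsilon_n}{2f}(1+o(1)).$$
Thus $\mu_n\mathbb Ef_{n-1}^{-1}-r=t_n\big(c_1\mathrm{Bias}(x)+c_2/(2f)+o(1)\big)$, and Lemma 1 applies.

If $\delta_n=o(t_n^2)$, Lemma 1 gives $\sum w_k^2v_k=o(t_n^2)$. By (6.6), $\mathrm{Var}\,r_n=o(t_n^2)$. □

### 6.6 Proof of Proposition 2

#### 6.6.1 The case $\lambda=0$

Write
$$r_n-\mathbb Er_n=\sum_kw_k\frac{Y_kZ_k-\mu_k}{f_{k-1}}+\sum_kw_k\mu_k\big(f_{k-1}^{-1}-\mathbb Ef_{k-1}^{-1}\big).$$
We make three replacements, each with an error $o(\sqrt{\delta_n})$ in $L^2$ by (6.3).

- In the first sum we replace $f_{k-1}$ by $f$, using the orthogonality of martingale differences.
- In the second sum we replace $\mu_k$ by $rf$, using Lemma 4.
- We then replace $1/f_{k-1}$ by $-f_{k-1}/f^2$, using Lemma 4 with $h(s)=1/s+s/f^2$. Here $\theta_k\to0$ by Lemma 3, because $h(s)-h(s')=(s-s')(f^{-2}-(ss')^{-1})$.

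What remains is the centered version of the sum of independent variables
$$\frac1f\sum_j\big[w_j(Y_j-r)+r\,d_{n,j}\big]Z_j,\qquad d_{n,j}=w_{n,j}-\sum_{k=j+1}^nw_{n,k}q_{k-1,j}.$$
We have $d_{n,n}=\beta_n$ and $d_{n,j}=(1-\beta_n)d_{n-1,j}-\beta_nq_{n-1,j}$ for $j<n$. By Lemma 1, $d_{n,j}=o(\sqrt{\delta_n})$ for fixed $j$.

Put $B_n=\sum_jd_{n,j}q_{n,j}v_j$ and $D_n=\sum_jd_{n,j}^2v_j$. Since $\sum_jq_{n,j}^2v_j\sim\varepsilon_n/2$,
$$B_n=(1-\beta_n)(1-\gamma_n)B_{n-1}+\gamma_n\delta_n\big(\tfrac12+o(1)\big),$$
$$D_n=(1-\beta_n)^2D_{n-1}-2\beta_n(1-\beta_n)B_{n-1}+\beta_n\delta_n(1+o(1)).$$
Lemma 1 gives in turn
$$\frac{B_n}{\delta_n}\to\frac1{2(1+\rho)},\qquad\frac{D_n}{\delta_n}\to\frac{\rho/(1+\rho)}{2(1-\nu\xi)}.$$
By Lemma 2(ii), the variance of the independent sum is $f^{-1}\big(\sigma^2\sum w_j^2v_j+r^2D_n\big)+o(\delta_n)$. With (6.3), this is the stated formula.

#### 6.6.2 The case $0<\lambda<\lambda^*$

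With $\Psi_k=Y_kZ_k/f_{k-1}$,
$$\mathrm{Var}\,r_n=\sum_lw_l^2\Big[\mathrm{Var}\Psi_l+2\sum_{k<l}\frac{w_{l,k}}{\beta_l}\mathrm{Cov}(\Psi_k,\Psi_l)\Big].$$
By Lemmas 2 and 3, $\mathrm{Var}\Psi_l/v_l\to f(\sigma^2+r^2)\mathbb ES^{-2}$.

With the coupling of Section 6.3, $\mathrm{Cov}(\Psi_k,\Psi_l)=\mu_l\,\mathbb E[\Psi_k(1/f_{l-1}-1/f'_{l-1})]$. Apply (6.7), together with $f_k\le f_{k-1}+C$ and $f_{l-1}\ge f_{l-1}^{\{k\}}$. In the resulting bound, $|Y_k|Z_k$ is independent of the other factors and has bounded mean. For small $\kappa$, Hölder's inequality then gives
$$|\mathrm{Cov}(\Psi_k,\Psi_l)|\le CQ_{k,l}^\kappa.$$

Next, let $l\to\infty$ with $(l-k)\gamma_l\to s>0$. In
$$f_{l-1}=Q_{k,l-1}\big((1-\gamma_k)f_{k-1}+\varepsilon_kZ_k/v_k\big)+\sum_{k<j<l}q_{l-1,j}Z_j,$$
the variable $f_{k-1}$, the pair $(X_k,Y_k)$ and the last sum are independent. The variables $(f_{k-1}f_{l-1}^{\{k\}})^{-1}$ are uniformly integrable. By Lemma 3(iii), Lemma 2(ii) therefore applies to the expectation of $(f_{k-1}f_{l-1})^{-1}$ viewed as a function of $Z_k/v_k$. It gives $\mathrm{Cov}(\Psi_k,\Psi_l)\to r^2f^2R(s)$.

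In the same limit $w_{l,k}/\beta_l\to1$, because $\beta_l/\gamma_l=\delta_l/\varepsilon_l\to0$. For all $k<l$ we have $w_{l,k}/\beta_l\le\beta_k/\beta_l\le CQ_{k,l}^{-\kappa/2}$. We use bounded convergence on $(l-k)\gamma_l\le M$, and (6.1) for the other indices, to obtain
$$\gamma_l\sum_{k<l}\frac{w_{l,k}}{\beta_l}\mathrm{Cov}(\Psi_k,\Psi_l)\to r^2f^2\int_0^\infty R(s)\,ds .$$
The formula now follows from $\gamma_lv_l\to\lambda$ and (6.3).

Finally, conditioning on the design gives
$$\mathrm{Var}\,r_n\ge\sum_kw_k^2\,\mathbb E[\sigma^2(X_k)Z_k^2]\,\mathbb Ef_{k-1}^{-2}.\tag{6.13}$$
Hence $\mathcal V\ge\mathcal V_0f^2\mathbb ES^{-2}>\mathcal V_0$. □

### 6.7 Proof of Theorem 1

(i) For $\eta\in(0,1)$, put $Y_k^\eta=Y_k\mathbb 1_{\{|Y_k|\le1/\eta\}}$, $h_\eta(s)=1/s-1/(s+\eta)$ and
$$F_{n,\eta}=\sum_{k>\eta n}\frac{w_kY_k^\eta Z_k}{f_{k-1}+\eta}.$$
Up to a constant, $r_n-F_{n,\eta}$ equals
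$$\sum_{k\le\eta n}\frac{w_kY_kZ_k}{f_{k-1}}+\sum_{k>\eta n}w_kY_kZ_kh_\eta(f_{k-1})+\sum_{k>\eta n}\frac{w_k(Y_k-Y^\eta_k)Z_k}{f_{k-1}+\eta}.$$

For the first sum, choose $b>0$ with $(\nu+b/2)\xi<1$. By (6.6) and Lemma 1, its variance is at most $C(\eta n)^b\sum_kw_k^2v_kk^{-b}\le C\eta^b\delta_n$.

For the second sum, $h_\eta(s)\le\eta^\kappa s^{-1-\kappa}$ gives $\sup_k\mathbb Eh_\eta(f_k)^2\to0$ as $\eta\to0$. Also $\sup_k\theta_k\to0$. This is immediate if $\lambda>0$, and follows from $|h_\eta'(s)|\le2\eta s^{-3}$ and Lemma 3 if $\lambda=0$.

For the third sum, (A2)(ii) and Lemma 2(i) give $\sup_k\mathbb E[(Y_k-Y_k^\eta)^2Z_k]\to0$ as $\eta\to0$.

We apply (6.5) and Lemma 4 to the last two sums, with constants independent of $\eta$, and obtain
$$\lim_{\eta\to0}\limsup_{n\to\infty}\delta_n^{-1}\mathrm{Var}(r_n-F_{n,\eta})=0.\tag{6.14}$$
By Proposition 2, $\mathrm{Var}F_{n,\eta}\ge\mathcal V\delta_n/2$ for small $\eta$ and large $n$. For $k>\eta n$ we have $w_kv_k\le\delta_k\le C_\eta\delta_n$. Lemma 5, with $H$ constant, gives $d_K(F_{n,\eta})\le C_\eta\sqrt{\delta_n}\to0$. Together with (6.14) and Proposition 2, this proves (i).

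(ii) We first note that $\mathbb ES^{-2}=\infty$. This is clear if $\lambda=\infty$. At an edge with $f/2\le\lambda<\infty$, $L(t)$ has exact order $t^{-f/\lambda}$ as $t\to\infty$, so $\mathbb ES^{-2}=\int_0^\infty tL(t)\,dt=\infty$.

For $\eta>0$, put
$$\ell_k=\frac{w_kZ_k\mathbb 1_{\{X_k\in\mathcal O,\ k>n/2\}}}{f_{k-1}+\eta},\qquad\Gamma_n=\sum_k\ell_k^2 .$$
By (6.2) and Lemma 3(iii), $\liminf\mathbb E\Gamma_n/\delta_n\ge c\,\mathbb E(S+\eta)^{-2}$, with $c$ independent of $\eta$.

We claim that $(\Gamma_n-\mathbb E\Gamma_n)/\delta_n\to0$ in probability. If $(\varepsilon_k)$ is bounded, apply Lemma 5 with $p_k=w_k\mathbb 1_{\{k>n/2\}}$, $y_k=p_kZ_k\mathbb 1_{\{X_k\in\mathcal O\}}/\delta_n$ and $g(s)=(s+\eta)^{-2}$. This gives
$$\mathrm{Var}(\Gamma_n/\delta_n)\le C_\eta\delta_n.\tag{6.15}$$
If $\lambda=\infty$, then $f_k\to0$ in probability, so replacing $f_{k-1}$ by $0$ changes $\Gamma_n$ by $o(\delta_n)$ in $L^1$. The resulting sum of independent variables has variance at most $C_\eta\delta_n^3$. The claim follows.

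Write $\mathcal C(V;\ell)=\sup_b\mathbb P(b\le V\le b+\ell)$. The Kolmogorov–Rogozin inequality [8, 16] states that, for independent $V_k$ and $0\le l_k\le\ell$,
$$\mathcal C\Big(\sum V_k;\ell\Big)\le C\ell\Big(\sum l_k^2\big(1-\mathcal C(V_k;l_k)\big)\Big)^{-1/2}.$$
Let $Y,Y'$ be independent with the conditional law given $X=t\in\mathcal O$. The variables $(Y-Y')^2$ are uniformly integrable and have means bounded below. So $\mathbb P(|Y-Y'|>d)\ge2d$ for some $d>0$ independent of $t$, which implies $\mathcal C(Y;d)\le1-d$.

Apply the inequality conditionally on the design, with $V_k=w_kY_kZ_k/f_{k-1}$, $\ell=2M\sqrt{\delta_n}$ and $l_k=d\ell_k$. This is allowed for large $n$, since $l_k\le C_\eta\delta_n$. The conditional probability of $\{|r_n-b|\le M\sqrt{\delta_n}\}$ is then at most $CM\sqrt{\delta_n/\Gamma_n}$. Therefore
$$\limsup_n\sup_b\mathbb P\big(|r_n-b|\le M\sqrt{\delta_n}\big)\le CM\big(\mathbb E(S+\eta)^{-2}\big)^{-1/2}.$$
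Letting $\eta\to0$ proves (ii). □

### 6.8 Proof of Corollary 1

(i) By Theorem 1, (3.1) holds if and only if $\lambda<\lambda^*$, $\mathcal V=\mathcal V_0$ and
$$\delta_n^{-1/2}(\mathbb Er_n-r)\to c_1\mathrm{Bias}(x)/(1-\nu\xi).$$
By Proposition 2, the first two conditions mean that $\lambda=0$ and that $r=0$ or $\rho=0$. Assume this.

If $r\varepsilon_n/\sqrt{\delta_n}$ has a finite limit, Proposition 1 with $t_n=\sqrt{\delta_n}$ shows that the third condition holds exactly when this limit is $0$. If the limit is infinite, then $\alpha-a_x\le\nu$. Proposition 1 then applies with $t_n=\varepsilon_n$ and shows that the third condition fails. It remains to note that $\varepsilon_n^2/\delta_n=\gamma_n^2v_n/\beta_n$, and that $\lambda=0$ whenever this ratio tends to $0$.

(ii) The sequence $r_n-r(x)s_n$ is the algorithm (1.1) for the responses $Y_k-r(x)$. Their regression function vanishes at $x$, while $\mathrm{Bias}(x)$ and $\sigma^2$ are unchanged. By (i), $\delta_n^{-1/2}(r_n-r(x)s_n)$ has the limit law in (3.1). Moreover, $s_n\to1$ in $L^2$, by Section 6.5 and (6.6) with $Y\equiv1$; those arguments do not use $\sigma^2>0$. Slutsky's lemma concludes. □

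### 6.9 Proof of Theorem 2

#### 6.9.1 The upper bound

All bounds are uniform in $x\in J$. In both cases (a) and (b), $(\varepsilon_k)$ is bounded and Lemma 3(i) applies for every $p$.

Since $(\beta-a/2)\xi<1$, we have $\beta_k\sqrt{m_k}\ge(1-\beta_k)\beta_{k-1}\sqrt{m_{k-1}}$ for large $k$. So $w_{n,k}\sqrt{m_k}\le C\beta_n\sqrt{m_n}$. By (6.1), $w_kv_k\le C\delta_n$ for all $k\le n$.

Let $\tilde r_n$ be the estimator computed from the bounded responses $r(X_k)\pm\sigma(X_k)$, with independent fair signs. Given the design, $r_n$ and $\tilde r_n$ have the same mean and variance. By (6.13), (6.2), (6.4) and Jensen's inequality, $\mathrm{Var}\,r_n\ge c\delta_n$. Lemma 5 with $g(s)=1/s$ then gives
$$\mathrm{Var}\,r_n=\mathrm{Var}\,\tilde r_n\le C\delta_n,\qquad d_K(\tilde r_n)\le C\sqrt{\delta_n}.$$

To return to $r_n$, we may assume $\delta_n\le1$. Put $z_k=w_kZ_k/f_{k-1}$, and take $\Gamma_n$ as in Section 6.7 with $\eta=1$. The common conditional variance is at least $c\Gamma_n$. Jensen's inequality and (6.2) give $\mathbb E\Gamma_n\ge c\delta_n$. By (6.15), after decreasing $c$,
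$$\mathbb P(\Gamma_n<c\delta_n)\le C\delta_n.\tag{6.16}$$
Also $\mathbb E\sum z_k^3\le C\sum w_k^3v_k^2\le C\delta_n^2$.

On $\{\Gamma_n\ge c\delta_n\}$, apply the classical Berry–Esseen theorem [16] to $r_n$ and to $\tilde r_n$, conditionally on the design. Both are compared with the same normal law. So their distribution functions differ by at most $C\delta_n+C\delta_n^2/\delta_n^{3/2}\le C\sqrt{\delta_n}$. This proves the upper bound.

#### 6.9.2 The lower bound

In the exponential model, the standardized estimator is $W=\sum\bar z_kY_k$, where $\bar z_k=z_k/\sqrt{\mathrm{Var}\,r_n}$. Put $\Lambda_p=\sum\bar z_k^p$. Then
$$\mathbb E\Lambda_1\le C\delta_n^{-1/2},\qquad\mathbb E\Lambda_2=1,\qquad\mathbb E\Lambda_5\le C\delta_n^{3/2},\qquad\mathbb E\Lambda_3^2\le C\delta_n.$$
The last bound follows from $\Lambda_3\le C\sqrt{\delta_n}\sum w_kZ_kf_{k-1}^{-3}$ and (6.11).

For small $\delta_n$, (6.16) and Markov's inequality show that $c\le\Lambda_2\le C$ and $\Lambda_1\le C\delta_n^{-1/2}$ with probability at least $1/2$. On this event, $\Lambda_3\ge\Lambda_2^2/\Lambda_1\ge c\sqrt{\delta_n}$.

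Given the design, the characteristic function of $W$ at $t>0$ is
$$e^{-i\Theta}\prod_k(1+t^2\bar z_k^2)^{-1/2},\qquad\Theta=\sum_k\big(t\bar z_k-\arctan(t\bar z_k)\big).$$
The product lies in $[e^{-t^2\Lambda_2/2},1]$. For $u\ge0$ we have $u^3/3-u^5/5\le u-\arctan u\le u^3/3$ and $\sin u\ge u-u^2/2$. Hence
$$-\mathbb E\sin(tW)\ge\frac{t^3}3\mathbb E\big[\Lambda_3e^{-t^2\Lambda_2/2}\big]-\frac{t^5}5\mathbb E\Lambda_5-\frac{t^6}{18}\mathbb E\Lambda_3^2\ge c\sqrt{\delta_n}\,t^3e^{-Ct^2}-C\delta_n(t^5+t^6).$$
Finally,
$$d_K(r_n)\ge\frac12-\mathbb E\Phi(W)=-\frac1\pi\int_0^\infty\mathbb E\sin(tW)\,e^{-t^2/2}\,\frac{dt}t\ge c\sqrt{\delta_n}-C\delta_n,$$
which gives the result for small $\delta_n$. □
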